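\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The Price of Anytime Feasibility in Sampled Control-Affine Systems: A Lie-Bracket Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A digital controller holds its input constant between samples, while safety constraints must hold at every instant. This paper determines when these requirements can be reconciled to better than first order in the sampling period $h$. We consider smooth control-affine systems on a finite horizon, with independent input fields and a compact convex input set with nonempty interior. The loss in cost and feasibility is measured in the worst case over smooth state costs and state constraints. We prove that it is $o(h)$ if and only if the system passes a Lie-bracket test on the faces of the input set. For polytopic or strongly convex input sets, the test decides the exact order: $\Theta(h^2)$ if it holds and $\Theta(h)$ if it fails. The upper bound needs no regularity of the control and no condition on the number or relative degree of the constraints. The lower bound is $\Omega(1/N)$ for all piecewise polynomial inputs with $N$ coefficients per channel, even with free knots. When the test and a Mangasarian--Fromovitz-type condition hold, the constraint violation can be removed without changing the order. This yields a nonlinear program on which every iterate of an anytime-feasible solver is safe in continuous time.
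\end{abstract}

\section{INTRODUCTION}
Safety guarantees are usually derived in continuous time and then implemented with finite steps. Wang and Fazlyab~\cite{wang} studied this passage for optimization dynamics. An Euler step along the safe gradient flow~\cite{allibhoy} can leave the feasible set. They showed that a quadratic margin and a line search restore \emph{anytime feasibility} while preserving the convergence rate of the flow. They applied the resulting SS-QCQP algorithm to vehicle navigation and proposed model predictive control as a next step.

In control terms, an Euler step is a zero-order hold for the integrator $\dot x=u$. For this plant, a chord of a feasible trajectory violates smooth constraints only to second order in its length. Once the solver drives a nonlinear plant, the same question arises for that plant. Is a quadratic margin still enough to reproduce, with held inputs, everything that can be done safely in continuous time? The answer limits the performance of every solver. It also determines whether accuracy $\epsilon$ takes about $\epsilon^{-1/2}$ or about $\epsilon^{-1}$ decision variables.

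Averaging the input over each sampling interval gives an error of order $h$. Improving on this is difficult because safe controls may switch arbitrarily often, saturate the actuators, and touch the constraints on complicated sets of times. We show that the answer depends on how the Lie brackets of the input fields meet the faces of the input set.

\subsubsection*{Our Contribution}
We consider smooth control-affine systems with independent input fields and a compact convex input set $U$ with nonempty interior. We identify a pointwise condition, \emph{facial involutivity}, and prove the following about the worst-case loss over smooth state costs and constraints.
(1) If the condition holds, the loss is $o(h)$. It is $O(h^2)$ if, in addition, $U$ is a polytope, $U$ is strongly convex, or the input fields commute (Theorem~\ref{thm:upper}).
(2) If the condition fails at an initial state, the loss is $\Omega(1/N)$ for all inputs that cross each level fewer than $N$ times. Adaptive meshes and higher polynomial degrees therefore do not help (Theorem~\ref{thm:lower}). This gives the exact order for polytopic and strongly convex $U$ (Corollary~\ref{cor:dichotomy}).
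(3) Under facial involutivity and a Mangasarian--Fromovitz-type condition, the upper bounds hold with exact feasibility at all times. The resulting nonlinear program satisfies the constraint qualification assumed in~\cite{wang} (Theorem~\ref{thm:exact}). Without facial involutivity, the lower bound persists under this qualification once one integrator is appended to the system (Theorem~\ref{thm:mfcq}).

For example, an omnidirectional robot has a second-order loss when its body velocities are bounded by a ball, and a first-order loss when they are bounded by a box.

\subsection{Related Work}
\subsubsection{Sampled-Data Safety}
Barrier conditions can be tightened so that they remain valid between samples~\cite{breeden,bahati}. These results give sufficient margins for a given barrier function. They do not compare the sampled system with the best safe continuous-time behavior.

\subsubsection{Approximation without State Constraints}
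Veliov obtained second-order approximations for strongly convex and for linear differential inclusions~\cite{veliov89,veliov92}, and for classes of nonlinear systems under structural conditions~\cite{veliov97}. Orders above one for piecewise constant controls are proved for bilinear and certain affine systems in~\cite{pietrus,veliov10}. These are the closest precedents for our upper bound, and the idea that local errors need not accumulate comes from them. The role of Lie brackets in the local error is also classical~\cite{grune}. With state constraints, errors must be controlled along the entire trajectory.

\subsubsection{Approximation with State Constraints}
First-order estimates for Euler's method are known under inward-pointing conditions~\cite{baier}, and under coercivity and independence conditions~\cite{dontchev}. Bourdin and Tr\'elat~\cite{bourdin} prove convergence of optimal sampled-data trajectories with terminal constraints and leave running constraints open. We know of no earlier characterization of the systems for which first order can be improved under general state constraints.

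\subsubsection{Geometric Control}
Facial involutivity has the form of Goh's condition for singular extremals~\cite{goh}, imposed here on every covector. The change of variables in Lemma~\ref{lem:defect} is a Goh-type transformation. Our lower bound uses sinusoidal steering~\cite{murray} and the familiar fact that a nonholonomic vehicle needs many maneuvers in a narrow space~\cite{laumond,jean}. Our feasibility repair is a sampled version of Soner's time-shift argument~\cite{soner}.

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the supremum norm of a function. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$. For a matrix field $F$ and a constant vector $a$, $F_a$ is the field $x\mapsto F(x)a$, and $F^+$ is the pseudoinverse of $F$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the system and on $U,T,X_0,K$ introduced below.

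\section{Background and Problem Statement}
This section defines the sampling loss and the bracket condition that governs it.

\subsection{Problem Setup and Assumptions}
Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u):=f_0(x)+F(x)u,\qquad x\in\R^n,\quad u\in U\subset\R^d,\quad t\in[0,T].
\end{equation}
The columns $f_1,\dots,f_d$ of $F$ are the \emph{input fields}. A \emph{control} is a measurable map $u:[0,T]\to U$, and $x_u$ is its trajectory from a given initial state $x_0$.

\begin{assumption}\label{ass:main}
The following conditions are in force in all results.
\begin{enumerate}
\item $f_0$ and $F$ are $C^\infty$, and $F(x)$ has rank $d$ for every $x$.
\item $U$ is compact and convex and has nonempty interior.
\item Trajectories starting in a compact set exist on $[0,T]$ and remain in a bounded set.
\end{enumerate}
\end{assumption}

Fix a nonempty compact set $X_0$ of initial states. Let $K$ be a compact convex set containing all points within distance one of a trajectory from $X_0$. A \emph{task} is a finite family $(V,\ell,g_1,\dots,g_m)$ of functions that are $1$-Lipschitz and have $1$-Lipschitz gradients on $[0,T]\times K$. Any smooth data form a task after scaling. The associated problem is
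\begin{align}\label{eq:ocp}
\min_u\ & J(u):=V(x_u(T))+\int_0^T\ell(t,x_u(t))\,dt \tag{OCP}\\
\text{s.t. }& g_i(t,x_u(t))\le0,\qquad t\in[0,T],\ i\in[m].\notag
\end{align}
Input costs are treated in Section~\ref{sec:input}.

Let $h=T/N$, $t_k=kh$, and $I_k=[t_{k-1},t_k)$. The set $\mathcal U_N$ of \emph{sampled controls} consists of the controls $v$ that take a constant value $v_k$ on each $I_k$.

\begin{definition}[Sampling loss]
The loss of a class $\mathcal C$ of controls is
\[
E(\mathcal C)=\sup\ \inf_{v\in\mathcal C}\ \max\Big\{0,\ J(v)-J(u),\ \max_{t,i}g_i(t,x_v(t))\Big\},
\]
where the supremum is over all tasks, all $x_0\in X_0$, and all $u$ feasible for~\eqref{eq:ocp}. We set $E_N=E(\mathcal U_N)$.
\end{definition}

\subsection{Facial Involutivity}
For $q\in\R^d$ and $a\in U$, define the gap and the exposed face
\[
s_q(a)=\max_{b\in U}q^\top b-q^\top a,\qquad U_q=\{a\in U:s_q(a)=0\}.
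\]
In particular, $U_0=U$. We call $U$ \emph{strongly convex} if, for some $\mu>0$,
\begin{equation}\label{eq:strong}
s_q(a)\ge\mu\|q\|\,\|a-z\|^2\qquad\text{for all } q\in\R^d,\ z\in U_q,\ a\in U.
\end{equation}
Ellipsoids have this property.

\begin{definition}\label{def:fi}
The system is \emph{facially involutive} at $x$ if, for every $p\in\R^n$ and $q=F(x)^\top p$,
\[
p^\top[F_a,F_b](x)=0\qquad\text{for all } a,b\in U_q-U_q .
\]
\end{definition}

\begin{remark}[Checking the condition]\label{rem:check}
Taking $p$ with $F(x)^\top p=0$ shows that all brackets of input fields must lie in the range of $F(x)$. If $U$ is strictly convex, nothing more is required. Now let $U$ be a polytope, and let $L_G$ be the span of $G-G$ for a face $G$. The vectors $q$ with $G\subseteq U_q$ span $L_G^\perp$. Hence the condition says that
\begin{equation}\label{eq:faces}
[F_a,F_b](x)\in F(x)L_G\qquad\text{for every face $G$ (including $U$) and all } a,b\in L_G.
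\end{equation}
For a box, this means $[f_i,f_j](x)\in\operatorname{span}\{f_i(x),f_j(x)\}$ for all $i,j\in[d]$.
\end{remark}

\subsection{Background}
We will repeatedly use the following standard estimate.

\begin{lemma}\label{lem:weak}
Let the controls $u,v$ agree on $[0,t')$, and let $Z(t)=\int_0^t(v-u)$. Then $\|x_v-x_u\|_\infty\le C\|Z\|_\infty$, and for $t\ge t'$,
\[
\|x_v(t)-x_u(t)-F(x_u(t))Z(t)\|\le C(t-t')\|Z\|_\infty .
\]
\end{lemma}
\begin{proof}
The function $e=x_v-x_u-F(x_u)Z$ vanishes on $[0,t']$ and satisfies
\[
\dot e=f(x_v,v)-f(x_u,v)-\big(\tfrac{d}{dt}F(x_u)\big)Z=O(\|e\|+\|Z\|).
\]
Gr\"onwall's inequality gives both claims.
\end{proof}

Taking $v_k$ to be the mean of $u$ on $I_k$ gives $\|Z\|_\infty\le Ch$. Thus every system satisfies
\begin{equation}\label{eq:first}
E_N\le Ch .
\end{equation}

\section{Sampling Beyond First Order}
Fix $x_0\in X_0$ and a control $u$, and write $x=x_u$. We first average $u$ so that the only first-order defect comes from brackets of input fields. We then cancel this defect without leaving $U$. The second step is the delicate one, because the averaged control may be saturated.

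\subsection{Averaging the Control}
Extend $u$ by even reflection about $0$ and $T$, and let $X(t)=\int_0^tu$. Let $\bar X$ be the continuous function that is affine on each $I_k$ and satisfies
\[
\bar X(t_k)=\frac1h\int_{t_k-h/2}^{t_k+h/2}X(\tau)\,d\tau,\qquad k=0,\dots,N.
\]
Set $\bar v=\dot{\bar X}$ and $W=\bar X-X$. By the reflection, $W(0)=W(T)=0$. Define the hat functions
\[
\varphi_k(\tau)=\Big(1-\frac{|\tau-t_k+h/2|}{h}\Big)_+,\qquad
\chi_k(\tau)=\frac12\Big(\frac h2-|\tau-t_k|\Big)_+ .
\]
They satisfy $\int\varphi_k=h$, $\int\chi_k=h^2/8$, and $\varphi_k\ge\frac12$ on $I_k$. In this section, integrals without limits are over $\R$.

\begin{lemma}\label{lem:kernel}
We have $\bar v_k=h^{-1}\int\varphi_ku\in U$. For $t\in I_k$, $W(t)=\int\kappa_tu$, where the kernel $\kappa_t$ satisfies
\begin{equation}\label{eq:kernel}
\int\kappa_t=0,\qquad |\kappa_t|\le2\varphi_k,\qquad \int_{I_k}\kappa_t(\tau)\,dt=\chi_k(\tau)-\chi_{k-1}(\tau).
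\end{equation}
Consequently, $\|W\|_\infty\le Ch$ and $\|\int_0^tW\|\le Ch^2$ for all $t\in[0,T]$.
\end{lemma}
\begin{proof}
Let $\psi_k$ equal $1$ before $t_k-h/2$, equal $0$ after $t_k+h/2$, and be affine in between. Then
\[
\bar X(t_k)-X(t)=\int(\psi_k(\tau)-\mathbf 1_{\tau<t})u(\tau)\,d\tau,\qquad \psi_k-\psi_{k-1}=\varphi_k.
\]
This gives the formula for $\bar v_k$, and the one for $W$ with
\[
\kappa_t=\psi_{k-1}+\theta\varphi_k-\mathbf 1_{\tau<t},\qquad\theta=(t-t_{k-1})/h.
\]
A constant $u$ gives $W=0$, so $\int\kappa_t=0$. The kernel equals $-(1-\theta)\varphi_k$ to the left of $I_k$ and $\theta\varphi_k$ to its right. On $I_k$, $|\kappa_t|\le1\le2\varphi_k$. Finally,
\[
\int_{I_k}\kappa_t(\tau)\,dt=\tfrac h2\big(\psi_{k-1}(\tau)+\psi_k(\tau)\big)-|\{t\in I_k:t>\tau\}|.
\]
This function is affine between consecutive multiples of $h/2$. It equals $-h/4$ at $t_{k-1}$, $h/4$ at $t_k$, and zero at all other such multiples. It is therefore $\chi_k-\chi_{k-1}$. The bounds on $W$ follow from~\eqref{eq:kernel} and telescoping.
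\end{proof}

\subsection{The Bracket Defect}
For the rest of this section, the system is facially involutive on $K$. By Remark~\ref{rem:check}, $[F_a,F_b]=F\,\Gamma(a,b)$ on $K$, where
\[
\Gamma_y(a,b):=F^+(y)[F_a,F_b](y)
\]
is smooth in $y$ and is bilinear and skew-symmetric in $(a,b)$. Define the defect
\[
\xi(t)=\Gamma_{x(t)}\big(\tfrac12(u(t)+\bar v(t)),\,W(t)\big)=O(h).
\]

\begin{lemma}\label{lem:defect}
Let $h$ be small. If a control $v$ satisfies $\|\int_0^t(\xi+\bar v-v)\|\le\epsilon$ for all $t\in[0,T]$, then
\[
\|x_v-x-F(x)W\|_\infty\le C(\epsilon+h^2).
\]
\end{lemma}
\begin{proof}
Let $y=x+F_W+\frac12DF_W\,F_W$, with all fields evaluated at $x(t)$. Then $y(0)=x_0$, $y$ stays in $K$, and $\dot y=O(1)$. Write $f^u=f_0+F_u$. Since $\bar v=u+\dot W$,
\begin{align*}
\dot y&=f^u+F_{\dot W}+DF_W\,f^u+\tfrac12\big(DF_{\dot W}F_W+DF_WF_{\dot W}\big)+O(h^2),\\
f(y,\bar v)&=f^u+F_{\dot W}+Df^u\,F_W+DF_{\dot W}F_W+O(h^2).
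\end{align*}
The difference is
\[
[f^u,F_W]+\tfrac12[F_{\dot W},F_W]+O(h^2)=[f_0,F_W]+F(x)\xi+O(h^2).
\]
Because $(F(x)-F(y))\xi=O(h^2)$, we obtain
\[
\dot y-f(y,v)=F(y)(\xi+\bar v-v)+\sum_{i\in[d]}[f_0,f_i](x)\,W_i+O(h^2).
\]
The coefficients $F(y)$ and $[f_0,f_i](x)$ are uniformly Lipschitz in $t$. Integration by parts and Lemma~\ref{lem:kernel} show that the integral of the right side over any $[0,t]$ is $O(\epsilon+h^2)$. Gr\"onwall's inequality gives $\|x_v-y\|_\infty\le C(\epsilon+h^2)$.
\end{proof}

\subsection{Potentials for the Bracket Form}
Set $\omega_{y,q}(a,b)=q^\top\Gamma_y(a,b)$. Every $q$ has the form $F(y)^\top p$, so facial involutivity gives $\omega_{y,q}(a-z,b-z)=0$ for $a,b,z\in U_q$. Every skew-symmetric form also satisfies
\begin{equation}\label{eq:cocycle}
\omega(a,b)=\omega(z,b)-\omega(z,a)+\omega(a-z,b-z).
\end{equation}
Thus, on each face $U_q$, the form $\omega_{y,q}$ is a difference of values of one function. We need to choose this function so that it is Lipschitz in $q$, although the face $U_q$ may jump.

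\begin{definition}
Let $\eta\in[0,1]$ and $\Lambda\ge1$. An $(\eta,\Lambda)$-\emph{potential} is a family of Borel functions $\Phi_{y,q}:U\to[-\Lambda,\Lambda]$, indexed by $y\in K$ and $\|q\|\le1$, such that $\Phi_{y,q}(a)$ is $\Lambda$-Lipschitz in $(y,q)$ for each $a$, and
\begin{equation}\label{eq:pot}
|\omega_{y,q}(a,b)-\Phi_{y,q}(b)+\Phi_{y,q}(a)|\le\eta+\Lambda\big(s_q(a)+s_q(b)\big)\qquad\text{for all }a,b\in U.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:pot}
For each $\eta\in(0,1]$, an $(\eta,\Lambda)$-potential exists for some $\Lambda$. If $U$ is strongly convex, $U$ is a polytope, or the input fields commute, then one exists with $\eta=0$.
\end{lemma}
\begin{proof}
If the input fields commute, take $\Phi=0$. Three cases remain.

\smallskip\noindent\textbf{Case 1:} general $U$. Consider the compact set of $(y,q,a,b,z)$ on which $|\omega_{y,q}(a-z,b-z)|\ge\eta/2$. By facial involutivity, the continuous function $s_q(a)+s_q(b)+s_q(z)$ is positive there. Hence there is $\Lambda_0$ such that, for all arguments,
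\[
|\omega_{y,q}(a-z,b-z)|\le\eta/2+\Lambda_0\big(s_q(a)+s_q(b)+s_q(z)\big).
\]
Let $z(q)$ maximize $q^\top z-\frac\nu2\|z\|^2$ over $U$. This map is $\nu^{-1}$-Lipschitz, and $s_q(z(q))\le\frac\nu2\max_{a\in U}\|a\|^2$. Choose $\nu>0$ so that $\Lambda_0s_q(z(q))\le\eta/2$. By~\eqref{eq:cocycle}, $\Phi_{y,q}=\omega_{y,q}(z(q),\cdot)$ is a potential.

\smallskip\noindent\textbf{Case 2:} strongly convex $U$. For $q\ne0$, $U_q$ is a single point $z(q)$. For unit vectors $q,q'$, adding two instances of~\eqref{eq:strong} gives $2\mu\|z(q)-z(q')\|\le\|q-q'\|$. Set $\Phi_{y,q}=\omega_{y,q}(z(q),\cdot)$ and $\Phi_{y,0}=0$. This family is Lipschitz for $q$ on the unit sphere and positively homogeneous of degree one in $q$. It is therefore Lipschitz for $q$ in the unit ball. With $z=z(q)$,
\[
|\omega_{y,q}(a-z,b-z)|\le C\|q\|\,\|a-z\|\,\|b-z\|\le \tfrac{C}{2\mu}\big(s_q(a)+s_q(b)\big),
\]
which gives~\eqref{eq:pot} with $\eta=0$.

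\smallskip\noindent\textbf{Case 3:} polytopic $U$. Let $a,b,z$ be vertices, and let $G$ be the smallest face containing them. Their barycenter $\bar a$ lies in the relative interior of $G$. By~\eqref{eq:faces}, $w:=\Gamma_y(a-z,b-z)$ lies in $L_G$. There are finitely many triples and $w$ is bounded, so $\bar a\pm w/(3\Lambda_0)\in U$ for a uniform $\Lambda_0$. The affine function $s_q$ is nonnegative at both points. Therefore
\begin{equation}\label{eq:triple}
|\omega_{y,q}(a-z,b-z)|=|q^\top w|\le3\Lambda_0s_q(\bar a)=\Lambda_0\big(s_q(a)+s_q(b)+s_q(z)\big).
\end{equation}
On the complete directed graph whose nodes are the vertices of $U$, assign the weights
\[
\lambda(a,b)=\omega_{y,q}(a,b)+\Lambda_0\big(s_q(a)+s_q(b)\big).
\]
Taking a vertex $z\in U_q$ in~\eqref{eq:cocycle} and~\eqref{eq:triple} gives $\lambda(a,b)\ge\omega_{y,q}(z,b)-\omega_{y,q}(z,a)$. Hence no cycle has negative weight.

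Let $\Phi_{y,q}(b)$ be the least weight of a path ending at $b$, with arbitrary starting vertex and the empty path allowed. The minimum is attained on a simple path. It is thus a minimum of finitely many Lipschitz functions of $(y,q)$. Moreover, $\Phi_{y,q}(b)\le\Phi_{y,q}(a)+\lambda(a,b)$. This inequality and the one with $a,b$ exchanged give~\eqref{eq:pot} for vertices, with $\eta=0$.

Finally, fix a triangulation of $U$ by its vertices and extend $\Phi_{y,q}$ affinely on each simplex. Since $\omega_{y,q}$ is bilinear and $s_q$ is affine, averaging over pairs of vertices gives~\eqref{eq:pot} on all of $U$.
\end{proof}

\subsection{Cancelling the Defect}
The next estimate shows that the potential part of the defect telescopes, and that the gap absorbs the rest.

\begin{lemma}\label{lem:key}
For $k\in[N]$, let $\omega_k$ be a bilinear form, $\Phi_k$ a bounded Borel function on $U$, and $s_k\ge0$ a continuous convex function on $U$. Suppose that $5\Lambda h\le1$ and
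\[
|\omega_k(a,b)-\Phi_k(b)+\Phi_k(a)|\le\eta+\Lambda(s_k(a)+s_k(b))\qquad\text{for all }a,b\in U.
\]
Then
\[
\sum_{k=1}^N\Big[\int_{I_k}\omega_k\big(\tfrac{u+\bar v}2,W\big)\,dt-\int\varphi_k\,s_k(u)\Big]
\le2T\eta h+\frac{h^2}8\Big(\|\Phi_1\|_\infty+\|\Phi_N\|_\infty+\sum_{k<N}\|\Phi_{k+1}-\Phi_k\|_\infty\Big).
\]
\end{lemma}
\begin{proof}
Let $S_k=h^{-1}\int\varphi_ks_k(u)$. For $t\in I_k$ and $a\in U$, the first two properties in~\eqref{eq:kernel} give
\[
\omega_k(a,W(t))=\int\kappa_t\,\omega_k(a,u)\le\int\kappa_t\,\Phi_k(u)+2h\big(\eta+\Lambda s_k(a)+\Lambda S_k\big).
\]
Take $a=(u(t)+\bar v_k)/2$. Jensen's inequality gives $s_k(\bar v_k)\le S_k$, and $\varphi_k\ge\frac12$ on $I_k$ gives $\int_{I_k}s_k(u)\le2hS_k$. Thus $\int_{I_k}s_k(a)\,dt\le\frac32hS_k$. By the third property in~\eqref{eq:kernel},
\[
\int_{I_k}\omega_k\big(\tfrac{u+\bar v}2,W\big)\,dt\le\int(\chi_k-\chi_{k-1})\Phi_k(u)+2\eta h^2+5\Lambda h^2S_k .
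\]
The last term is at most $hS_k$. Summing by parts over $k$ and using $\int\chi_k=h^2/8$ proves the claim.
\end{proof}

\begin{lemma}[Admissible correction]\label{lem:correct}
Suppose an $(\eta,\Lambda)$-potential exists and $5\Lambda h\le1$. Set $\epsilon_h=\eta h+\Lambda h^2$. Then some $v\in\mathcal U_N$ satisfies $\|\int_0^t(\xi+\bar v-v)\|\le C\epsilon_h$ for all $t\in[0,T]$. The constant $C$ does not depend on $\eta$ or $\Lambda$.
\end{lemma}
\begin{proof}
Let $\xi_k=\int_{I_k}\xi$, and let $v$ solve the convex program
\begin{equation}\label{eq:primal}
\min_{v\in U^N}\ \max_{j\in[N]}\ \Big\|\sum_{k\le j}\big(\xi_k+h\bar v_k-hv_k\big)\Big\| .
\end{equation}
Express the objective as a maximum over multipliers $\pi_j\in\R^d$ with $\sum_j\|\pi_j\|\le1$, and put $q_k=\sum_{j\ge k}\pi_j$. By the minimax theorem, the value of~\eqref{eq:primal} is the maximum over these multipliers of
\begin{equation}\label{eq:dual}
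D(q):=\sum_k\big[q_k^\top\xi_k-hs_{q_k}(\bar v_k)\big]=\sum_k\Big[q_k^\top\xi_k-\int\varphi_k\,s_{q_k}(u)\Big].
\end{equation}
We bound $D(q)$ for every sequence with $\|q_k\|\le1$ and $\sum_{k<N}\|q_{k+1}-q_k\|\le1$. Let $\omega_k$ and $\Phi_k$ be the form and the potential at $(x(t_k),q_k)$. Then
\[
q_k^\top\xi_k=\int_{I_k}\omega_k\big(\tfrac{u+\bar v}2,W\big)\,dt+O(h^3),\qquad
\sum_{k<N}\|\Phi_{k+1}-\Phi_k\|_\infty\le C\Lambda .
\]
Lemma~\ref{lem:key} with $s_k=s_{q_k}$ gives $D(q)\le C\epsilon_h$. This proves the claim at the nodes. On each $I_k$, $\bar v-v$ is constant and $\xi=O(h)$. Hence $\int_0^t(\xi+\bar v-v)$ differs from its linear interpolant by $O(h^2)$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{ass:main} hold, and let the system be facially involutive on $K$. Then $E_N=o(h)$. If, in addition, $U$ is a polytope, $U$ is strongly convex, or the input fields commute, then $E_N=O(h^2)$. The sampled control achieving these bounds depends on $u$ and $x_0$, but not on the task.
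\end{theorem}
\begin{proof}
Fix an $(\eta,\Lambda)$-potential and let $h$ be small, so that $h^2\le\epsilon_h\le2h$. Lemmas~\ref{lem:defect} and~\ref{lem:correct} give $v\in\mathcal U_N$ with
\begin{equation}\label{eq:shadow}
x_v=x+F(x)W+O(\epsilon_h)\qquad\text{on }[0,T].
\end{equation}

\noindent\textit{Cost:} Since $W(T)=0$, we have $x_v(T)=x(T)+O(\epsilon_h)$. The running costs differ by
\[
\int_0^T\nabla_x\ell(t,x)^\top F(x)W\,dt+O(\epsilon_h).
\]
The coefficient of $W$ is Lipschitz in $t$, so this integral is $O(h^2)$ by Lemma~\ref{lem:kernel} and integration by parts. Hence $|J(v)-J(u)|\le C\epsilon_h$.

\smallskip\noindent\textit{Constraints:} Let $u$ be feasible and $0<k<N$. For $|\tau-t_k|\le h/2$,
\[
x(\tau)=x(t_k)+(\tau-t_k)f_0(x(t_k))+F(x(t_k))\big(X(\tau)-X(t_k)\big)+O(h^2).
\]
By~\eqref{eq:shadow}, the mean of $(\tau,x(\tau))$ over this window is $(t_k,x_v(t_k))+O(\epsilon_h)$. Expanding $g_i$ about $(t_k,x_v(t_k))$ gives
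\[
g_i(t_k,x_v(t_k))\le\frac1h\int_{t_k-h/2}^{t_k+h/2}g_i(\tau,x(\tau))\,d\tau+C\epsilon_h\le C\epsilon_h .
\]
The same bound holds for $k=0$ and $k=N$, where $W$ vanishes. On each $I_k$, the function $t\mapsto g_i(t,x_v(t))$ has a uniformly Lipschitz derivative. It therefore exceeds its linear interpolant by at most $Ch^2$.

We have shown that $E_N\le C(\eta h+\Lambda h^2)$ for small $h$. Both claims now follow from Lemma~\ref{lem:pot}, the first because $\eta>0$ is arbitrary.
\end{proof}

\begin{remark}[Several agents]\label{rem:agents}
For a product of decoupled systems, both $\omega_{y,q}$ and $s_q$ are sums over the factors, so potentials add. The $O(h^2)$ bound therefore holds whenever each factor meets one of the second-order conditions of Theorem~\ref{thm:upper}. The task may couple the agents arbitrarily.
\end{remark}

\section{A First-Order Barrier}
We now show that facial involutivity is necessary, even for much richer parametrizations. Let $\mathcal P_N$ be the class of controls $v$ with the following property. For each component $v^i$ and each level $z\in\R$, the horizon splits into at most $N$ intervals on each of which $v^i-z$ does not change sign. This class contains $\mathcal U_N$. It also contains all piecewise polynomial controls with at most $N$ coefficients per component, with arbitrary knots and degrees.

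\begin{lemma}\label{lem:gain}
Suppose facial involutivity fails at $x_0\in X_0$. Then there are a constant control $\bar u$ with trajectory $\gamma$, a smooth state cost $\mathcal G$ of the form in~\eqref{eq:ocp}, and constants $c_1,C_1,C_2>0$ with the following properties.
\begin{enumerate}
\item For every small $\rho>0$, some control $u$ has $\|x_u-\gamma\|_\infty\le C_1\rho$ and $\mathcal G(u)\ge c_1\rho$.
\item If $v\in\mathcal P_N$ and every component of $x_v-\gamma$ stays in $[-r,r]$, then $\mathcal G(v)\le C_2\,r\min\{1,Nr\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $p_0$, $q=F(x_0)^\top p_0$, and $a,b\in U_q-U_q$ with $p_0^\top[F_a,F_b](x_0)>0$. Let $\bar u$ lie in the relative interior of $U_q$. Scale $a,b$ so that $\bar u+\alpha a+\beta b\in U_q$ whenever $|\alpha|,|\beta|\le1$. Define
\[
p(t)=p_0+F^+(\gamma(t))^\top\big(q-F(\gamma(t))^\top p_0\big),\qquad A(t)=D_xf(\gamma(t),\bar u).
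\]
Then $p(0)=p_0$ and $F(\gamma)^\top p\equiv q$. For a control $v$, write $w=v-\bar u$ and $e=x_v-\gamma$, and set
\[
\mathcal G(v)=p(T)^\top e(T)-\int_0^T(\dot p+A^\top p)^\top e\,dt=\int_0^Tp^\top(\dot e-Ae)\,dt .
\]
With fields evaluated at $\gamma$, we have $\dot e=Ae+F_w+DF_w\,e+O(\|e\|^2)$. Therefore
\begin{equation}\label{eq:gain}
\mathcal G(v)=-\int_0^Ts_q(v)\,dt+\int_0^Tp^\top DF_w\,e\,dt+O(\|e\|_\infty^2).
\end{equation}

\noindent\textit{Part (1):} Choose $T_1\in(0,T]$ such that $p^\top[F_a,F_b]>0$ along $\gamma$ on $[0,T_1]$. Let
\[
Z(t)=\rho\big(a\sin(t/\rho)-b\cos(t/\rho)\big).
\]
Take $u=\bar u+\dot Z$ on $[0,T_1]$ and $u=\bar u$ afterwards. Then $s_q(u)=0$, and Lemma~\ref{lem:weak} gives $\|e\|_\infty\le C_1\rho$.

On $[0,T_1]$, both $\zeta=e-F_Z$ and $\dot\zeta$ are $O(\rho)$. Integration by parts gives $\int_0^{T_1}p^\top DF_{\dot Z}\,\zeta\,dt=O(\rho^2)$. Next, $DF_{\dot Z}F_Z$ equals $\frac\rho2[F_a,F_b]$ plus smooth multiples of $\rho\sin(2t/\rho)$ and $\rho\cos(2t/\rho)$. The oscillating terms contribute $O(\rho^2)$ to~\eqref{eq:gain}. Hence, for small $\rho$,
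\[
\mathcal G(u)=\frac\rho2\int_0^{T_1}p^\top[F_a,F_b]\,dt+O(\rho^2)\ge c_1\rho .
\]

\noindent\textit{Part (2):} We have $w=F^+(\gamma)\dot e+O(\|e\|)$. Integration by parts shows that the integral of $w$ over any interval is $O(r)$. Splitting each component of $w$ into at most $N$ intervals of constant sign gives $\int_0^T\|w\|\,dt\le CNr$. Since $w$ and $e$ are also bounded, both $\int_0^T\|w\|\,dt$ and $\|e\|_\infty$ are at most $C\min\{1,Nr\}$. The claim follows from~\eqref{eq:gain}, $\|e\|_\infty\le Cr$, and $s_q\ge0$.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let Assumption~\ref{ass:main} hold. For all large $N$:
\begin{enumerate}
\item $E_N\ge ch^2$.
\item If facial involutivity fails at some point of $X_0$, then $E_N\ge E(\mathcal P_N)\ge c/N$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts, the data become a task after multiplication by a constant independent of $N$.

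\smallskip\noindent\textit{Part (1):} Take $u(t)=\bar u+ta$, with $\bar u$ interior to $U$ and $a\ne0$ small. Impose the constraints $\pm(y-x_u(t))_i\le0$, $i\in[n]$, on the state $y$. For $v\in\mathcal U_N$, put $w=v_1-\bar u$ and $e=x_v-x_u$. On $[0,h]$,
\[
e(t)=tF(x_0)w-\tfrac12t^2F(x_0)a+O(t^2\|w\|+t^3).
\]
If $\|e\|_\infty\le h^2$, evaluation at $t=h$ gives $w=O(h)$. Then $e(h)-2e(h/2)=-\frac14h^2F(x_0)a+O(h^3)$. In either case, $\|e\|_\infty\ge ch^2$.

\smallskip\noindent\textit{Part (2):} Use Lemma~\ref{lem:gain} with $J=-\mathcal G$ and the constraints $\pm(y-\gamma(t))_i-C_1\rho\le0$, $i\in[n]$, where $\rho=c_1/(8C_1^2C_2N)$. The control $u$ of that lemma is feasible. If $v\in\mathcal P_N$ violates the constraints by at most $C_1\rho$, then
\[
J(v)-J(u)\ge c_1\rho-C_2N(2C_1\rho)^2=c_1\rho/2 .
\]
Thus either the violation or the excess cost is at least $c/N$.
\end{proof}

Combining~\eqref{eq:first} with Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the characterization.

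\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}
\item $E_N=o(h)$ for every compact $X_0$ if and only if the system is facially involutive on $\R^n$.
\item Suppose $U$ is a polytope or is strongly convex. If the system is facially involutive on $\R^n$, then $E_N=\Theta(h^2)$ for every $X_0$. Otherwise, $E_N=\Theta(h)$ for every $X_0$ that contains a point where the condition fails.
\end{enumerate}
\end{corollary}

\section{Exactly Feasible Implementation}
Theorem~\ref{thm:upper} permits a small violation, which cannot be avoided for general tasks. We now remove it under a constraint qualification. In this section the task is fixed, and constants may depend on it.

\subsection{An Anytime-Feasible Transcription}
Write $\dot g_i(t,y,a)=\partial_tg_i(t,y)+\nabla_yg_i(t,y)^\top f(y,a)$.

\begin{assumption}\label{ass:mfcq}
For each $(t,y)\in[0,T]\times K$ with $\max_ig_i(t,y)\le0$, there is $a\in U$ such that $\dot g_i(t,y,a)<0$ for all $i$ with $g_i(t,y)=0$.
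\end{assumption}

For $\dot x=u$, time-independent constraints, and $0$ interior to $U$, this is the Mangasarian--Fromovitz constraint qualification (MFCQ). By compactness, there is $\sigma>0$ such that at every feasible $(t,y)$ some $a\in U$ satisfies
\begin{equation}\label{eq:inward}
\dot g_i(t,y,a)\le-\sigma\qquad\text{whenever } g_i(t,y)\ge-\sigma.
\end{equation}
Let $M>0$ be a Lipschitz constant of $t\mapsto\dot g_i(t,y(t),a)$, valid for all $i$ and all trajectories $y$ in $K$ with constant input $a$. Consider the nonlinear program
\begin{align}\label{eq:nlp}
\min_{v\in U^N}\ J(v)\qquad\text{s.t.}\quad g_{ik}(v):=g_i(t_k,x_v(t_k))\le-\tfrac12Mh^2,\qquad i\in[m],\ k\in[N].\tag{NLP}
\end{align}

\begin{lemma}[Repair]\label{lem:repair}
Let Assumption~\ref{ass:mfcq} hold, let $h$ be small, and let $g_i(0,x_0)\le0$ for all $i$. Suppose that $0\le\delta\le Mh^2$, $0<\epsilon\le ch$, and $v\in\mathcal U_N$ satisfies $g_{ik}(v)\le\epsilon-\delta$ for all $i$ and $k\in[N]$. Then some $v'\in\mathcal U_N$ satisfies
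\[
g_{ik}(v')\le-\delta\quad(i\in[m],\ k\in[N]),\qquad\|x_{v'}-x_v\|_\infty\le C\epsilon,\qquad\|v'-v\|_\infty\le C\epsilon/h .
\]
\end{lemma}
\begin{proof}
We proceed in windows of a small fixed length $\Delta\ge h$. Suppose the desired inequalities hold for $1\le k\le j$, starting with $j=0$. Then $(t_j,x_v(t_j))$ is feasible. Choose $a$ as in~\eqref{eq:inward} at this point, and set $\theta=2\epsilon/(\sigma h)\le1$. Keep $v_1,\dots,v_j$, and define
\begin{equation}\label{eq:delay}
v'_{j+1}=(1-\theta)v_{j+1}+\theta a,\qquad v'_k=(1-\theta)v_k+\theta v_{k-1}\quad(k>j+1).
\end{equation}
Then $\int_0^{t_k}(v'-v)=\theta h(a-v_k)$ for $k>j$. By Lemma~\ref{lem:weak}, the trajectory changes by $O(\theta h)=O(\epsilon)$. With $y_k=x_v(t_k)$, the same lemma gives, for $t_j<t_k\le t_j+\Delta$,
\begin{align*}
g_{ik}(v')&=g_{ik}(v)+\theta h\big[\dot g_i(t_k,y_k,a)-\dot g_i(t_k,y_k,v_k)+O(\Delta)\big]\\
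&=(1-\theta)g_{ik}(v)+\theta g_{i,k-1}(v)+\theta h\big[\dot g_i(t_j,y_j,a)+O(\Delta)\big].
\end{align*}
The second equality uses $h\,\dot g_i(t_k,y_k,v_k)=g_{ik}(v)-g_{i,k-1}(v)+O(h^2)$.

Since $g_{i,k-1}(v)\le\epsilon$, the first two terms sum to at most $\epsilon-\delta+\theta\delta$, and $\theta\delta=O(\theta h\Delta)$. If $g_{ij}(v)\ge-\sigma$, then for $\Delta$ small enough,
\[
g_{ik}(v')\le\epsilon-\delta-\theta h\sigma/2=-\delta.
\]
Otherwise, $g_{ik}(v')\le-\sigma+O(\Delta)\le-\delta$. At later nodes, the hypothesis holds with $C\epsilon$ in place of $\epsilon$. At most $\lceil2T/\Delta\rceil$ windows are needed, so the constants remain bounded. Taking $c$ small keeps $\theta\le1$ in every window.
\end{proof}

\begin{theorem}[Exact feasibility]\label{thm:exact}
Let Assumptions~\ref{ass:main} and~\ref{ass:mfcq} hold, and let the system be facially involutive on $K$. For all large $N$, and uniformly over those $x_0\in X_0$ from which~\eqref{eq:ocp} is feasible:
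\begin{enumerate}
\item Every feasible point of~\eqref{eq:nlp} satisfies $g_i(t,x_v(t))\le0$ for all $t\in[0,T]$ and $i\in[m]$.
\item \eqref{eq:nlp} is feasible. Its optimal value $J_N^\star$ and that of~\eqref{eq:ocp}, $J^\star$, satisfy $0\le J_N^\star-J^\star\le CE_N$. This gap is $o(h)$, and it is $O(h^2)$ if $U$ is a polytope, $U$ is strongly convex, or the input fields commute.
\item If $U$ is described by finitely many smooth convex inequalities that are strict in its interior, then MFCQ holds at every feasible point of~\eqref{eq:nlp}.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Part (1):} On $I_k$, the function $g_i(t,x_v(t))$ exceeds its linear interpolant by at most $\frac M2(t-t_{k-1})(t_k-t)$. Since $g_{i,k-1}(v)\le0$ and $g_{ik}(v)\le-Mh^2/2$, the interpolant is at most $-\frac M2h(t-t_{k-1})$. The sum is nonpositive.

\smallskip\noindent\textit{Part (2):} Part (1) gives $J^\star\le J_N^\star$. By the definition of $E_N$, some $v\in\mathcal U_N$ has cost at most $J^\star+2E_N$ and violation at most $2E_N$. Apply Lemma~\ref{lem:repair} with $\delta=Mh^2/2$ and $\epsilon=2E_N+\delta$. This is allowed because $E_N=o(h)$. The resulting control is feasible for~\eqref{eq:nlp} and costs at most $J^\star+C\epsilon$. Finally, $\epsilon\le CE_N$ by Theorem~\ref{thm:lower}.

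\smallskip\noindent\textit{Part (3):} Fix $N$ and a feasible $v$. For small $\epsilon>0$, apply Lemma~\ref{lem:repair} with $\delta=Mh^2/2+\epsilon$. Each active $g_{ik}$ decreases by at least $\epsilon$, while $v'-v=O(\epsilon)$. Hence $\nabla g_{ik}(v)^\top(v'-v)<0$ when $\epsilon$ is small enough. Move $v'$ slightly into the interior of $U^N$, preserving these inequalities. By convexity, the active input constraints then also have negative derivatives in the direction $v'-v$.
\end{proof}

Thus a solver that maintains feasibility for~\eqref{eq:nlp}, such as SS-QCQP~\cite{wang} started at a feasible point, can be interrupted at any iteration and returns an input that is safe at every instant. Part (2) concerns the global optimal value, which a local solver need not attain.

\subsection{The Barrier under the Constraint Qualification}
The narrow tubes in Theorem~\ref{thm:lower} depend on $N$ and do not satisfy~\eqref{eq:inward} uniformly. One additional state, the width of the tube, removes both features. By Remark~\ref{rem:agents}, appending it does not affect the bounds of Theorem~\ref{thm:upper}.

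\begin{theorem}\label{thm:mfcq}
Suppose facial involutivity fails at $x_0$. Append the state $\dot r=u^0\in[0,B]$, with $B$ sufficiently large. There is one task for the augmented system, satisfying Assumption~\ref{ass:mfcq}, with the following property. For each large $N$, there is an initial state $(x_0,r_0)$ with $r_0\in[0,1]$ from which the task is feasible and every feasible control in $\mathcal P_N$ costs at least $J^\star+c/N$.
\end{theorem}
\begin{proof}
With the notation of Lemma~\ref{lem:gain}, take the constraints $\pm(y-\gamma(t))_i-r\le0$, $i\in[n]$, and the cost $2C_2r(T)-\mathcal G$, suitably scaled. Choose $B>2\max_{y\in K}\|f(y,\bar u)\|$. The input $(\bar u,B)$ then strictly decreases every constraint on $K\times\R$, so Assumption~\ref{ass:mfcq} holds.

Let $r_0=C_1\rho$. The control of Lemma~\ref{lem:gain}, with $u^0=0$, is feasible and costs at most $2C_2r_0-c_1\rho$. Since $r$ is nondecreasing, a feasible control in $\mathcal P_N$ costs at least $H(r(T))$, where
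\[
H(r)=2C_2r-C_2r\min\{1,Nr\}.
\]
The function $H$ is nondecreasing, so this cost is at least $H(r_0)\ge2C_2r_0-C_2Nr_0^2$. Taking $\rho=c_1/(2C_1^2C_2N)$ leaves a gap of at least $c_1\rho/2$.
\end{proof}

\subsection{Input Costs}\label{sec:input}
\begin{proposition}\label{prop:input}
Let $R:\R^d\to\R$ be $C^2$ with $\nabla^2R\succeq\mu_RI$, $\mu_R>0$. The $o(h)$ and $O(h^2)$ bounds in Theorems~\ref{thm:upper} and~\ref{thm:exact} remain valid when $\int_0^TR(u)\,dt$ is added to $J$, with constants that also depend on $R$.
\end{proposition}
\begin{proof}
By convexity, each step~\eqref{eq:delay} increases the input cost by at most $O(\theta h)$. It therefore suffices to obtain $\int_0^TR(v)\le\int_0^TR(u)+C\epsilon_h$ in Lemma~\ref{lem:correct}, for small $h$.

Include $h\sum_kR(v_k)-\int_0^TR(u)$ in the maximum in~\eqref{eq:primal}, with multiplier $\lambda\in[0,1]$. By the reflection, $\int_0^TR(u)=\sum_k\int\varphi_kR(u)$. The dual objective is then~\eqref{eq:dual} with $s_{q_k}(a)$ replaced by
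\[
\tilde s_k(a)=\max_{b\in U}\big(q_k^\top b-\lambda R(b)\big)-q_k^\top a+\lambda R(a).
\]
The case $\lambda=0$ has been treated. For $\lambda>0$, let $z_k$ be the maximizer, and put $q'_k=\lambda\nabla R(z_k)$ and $q''_k=q_k-q'_k$. Optimality gives $z_k\in U_{q''_k}$, and strong convexity gives
\[
\tilde s_k(a)\ge s_{q''_k}(a)+\tfrac12\lambda\mu_R\|a-z_k\|^2,\qquad
\lambda\mu_R\|z_{k+1}-z_k\|\le\|q_{k+1}-q_k\| .
\]
Hence $q''$ has bounded norm and variation. Since $D$ is positively homogeneous, $D(q'')\le C\epsilon_h$.

For the part of the objective that involves $q'$, use Lemma~\ref{lem:key} with
\[
\omega_k=\omega_{x(t_k),q'_k},\qquad \Phi_k=\omega_k(z_k,\cdot),\qquad s_k=\tfrac12\lambda\mu_R\|\cdot-z_k\|^2.
\]
By~\eqref{eq:cocycle} and $\|q'_k\|\le C\lambda$, its hypothesis holds with $\eta=0$ and a constant independent of $\lambda$. Also, $\|\Phi_{k+1}-\Phi_k\|_\infty\le C(h+\lambda\|z_{k+1}-z_k\|)$, and these terms have a bounded sum. This part is therefore at most $Ch^2$.
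\end{proof}

\section{Examples}
\subsection{Vehicles and Mechanical Systems}
For a mechanical system with state $(z,\dot z)$ and independent force inputs, the input fields have the form $(0,b_i(z))$ and commute. Under Assumption~\ref{ass:main}, its loss is $\Theta(h^2)$ for every $U$. The same holds for single-input systems.

The vehicles in~\cite{wang} are discretized unicycles, with input fields $f_1=(\cos\vartheta,\sin\vartheta,0)$ and $f_2=(0,0,1)$. Here $[f_2,f_1]=f_3:=(-\sin\vartheta,\cos\vartheta,0)$ is outside their span. The worst-case loss of the continuous-time model is thus $\Theta(h)$ for every $U$.

Adding $f_3$ as a third input gives a fully actuated omnidirectional robot. By Remark~\ref{rem:check}, it is facially involutive when $U$ is a ball, but not when $U$ is a box. Its loss is $\Theta(h^2)$ in the first case and $\Theta(h)$ in the second.

\subsection{Other Convex Input Sets}
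For general $U$, the bound $o(h)$ cannot be replaced by any fixed power above one. Take $T=1$, $x_0=0$, and
\[
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=u_3+x_1u_2,\qquad U=\{u_1^k+u_2^k+u_3^k\le1\},
\]
where $k>4$ is even and subscripts denote components. Since $F$ is invertible and $U$ is strictly convex, the system is facially involutive. Let $J=-x_3(1)$, with constraints $|x_1|,|x_2|\le2r$. For $a\in(0,1)$, the control
\[
u(t)=\big(a\cos(at/r),\ a\sin(at/r),\ 1-a^k\big)
\]
is feasible and gives $x_3(1)\ge1-a^k+ra/2-r^2/4$. A sampled control with violation at most $r$ has second component at most $6r/h$ in absolute value. It therefore gives $x_3(1)\le1+18r^2/h$. With $r=ah/72$ and $a^{k-2}=h/576$, the difference is at least $ra/9$. Hence $E_N\ge ch^{k/(k-2)}$, and the exponent tends to one as $k\to\infty$.

\section{Conclusion}
For smooth control-affine systems with independent input fields and a compact convex input set with nonempty interior, the worst-case sampling loss under state constraints is $o(h)$ exactly when the system is facially involutive. For polytopic and strongly convex input sets, the loss is then of second order. Under a Mangasarian--Fromovitz-type condition, a quadratic margin gives exact safety at that order. When facial involutivity fails, no piecewise polynomial parametrization improves on first order.

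The lower bounds are worst-case statements. They use several constraints and no input cost, and either the constraint level or the initial state varies with $N$. The correction~\eqref{eq:primal} is computed over the whole horizon. Causal corrections, exact orders for other convex input sets, and sharp rates for safe sets with smooth boundary are left for future work.

\end{document}
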